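\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pd}{\pi^{\dagger}}
\newcommand{\pb}{\bar{\pi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Maximum a Posteriori Policy Optimisation\\ Competes with the Best Policy in its Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a global guarantee for Maximum a-posteriori Policy Optimisation (MPO) over an arbitrary convex policy class. If the critic evaluates the re-weighted policy of the sample-based E-step, then this policy comes within $\delta$ of every policy in the class whose states are covered by the replay buffer. The class need not be complete, compatible with the critic, or contain an optimal policy. In any action space, $O(H^2C/\delta)$ sampled actions per state suffice, where $H$ is the horizon and $C$ measures coverage. This number is essentially optimal among all efficient algorithms: for every $\xi>0$, the same task is NP-hard with $(H^2C/\delta)^{1-\xi}$ samples. We also show that the actor itself can be made near-optimal when the class contains an optimal policy, and that in linear MDPs the coverage assumption can be dropped.
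\end{abstract}

\section{Introduction}

An agent with a large or continuous action space cannot maximise its critic at every state. It trains an actor to propose good actions instead, usually on states taken from a replay buffer. Most off-policy algorithms for continuous control work in this way.

This design has a weakness. The actor shares parameters between states, so an improvement at one state may be paid for by a loss at another, and the buffer gives the wrong weight to both.

Existing global guarantees avoid the conflict in one of two ways. Some update each state separately. They have no free-standing actor and must maximise or sample over the whole action space. Others allow a restricted actor but assume the conflict away, typically by requiring that the class can represent the improvement of each of its members. Without such an assumption the known results are negative. Finding the best policy in a class is NP-hard \citep{littman}. Classical policy search can fail even when the class contains an optimal policy \citep{kls}. A broad family of off-policy actor updates has constant regret even with exact critics and infinite data \citep{lzj}.

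MPO \citep{mpo} was designed to be both off-policy and robust. Its E-step samples $M$ actions from the actor at each replayed state and re-weights them with the critic. Its M-step refits the actor by weighted maximum likelihood, with a KL penalty towards the previous actor. Its authors stressed the value of the multiple samples and of the penalty, but the guarantee they proposed is local, and it can fail when parameters are shared (Section~\ref{sec:ablation}).

In this paper we show that these ingredients resolve the conflict between states. Let $q_k$ be the E-step policy of iteration $k$, which samples $M$ actions and picks one according to the weights, and let the critic evaluate $q_k$. For every convex class and every policy $\pd$ in it, we prove that
\[
\frac1K\sum_{k<K}\big(J(\pd)-J(q_k)\big)\;\le\;\frac{6H^2C}{M}+\alpha H\log(1+6C)
\qquad\text{once } K\ge MD .
\]
Here $H=1/(1-\gamma)$, $\alpha$ is the temperature, $C$ bounds the ratio of the state distribution of $\pd$ to that of the buffer, and $D$ is the KL divergence from $\pd$ to the initial actor. There is no approximation error for the actor. The action space and the initial actor affect only the number of iterations.

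The proof rests on a simple event. Add an action of $\pd$ to $M-1$ samples from the actor, and ask whether the E-step selects it. The M-step keeps the probability of this event near $1/M$. Unlike an advantage, a probability is never negative, so a bound under the replay distribution transfers to every distribution that the buffer covers.

We then show that MPO uses essentially as few samples as any efficient method can. For actors that see only an observation of the state, MPO runs in polynomial time with $7H^2C/\delta$ samples per decision, while the problem is NP-hard with $(H^2C/\delta)^{1-\xi}$.

Our results concern MPO as derived by \citet{mpo}, which differs from their implementation. We evaluate and execute $q_k$ rather than the actor, we use the penalised form of both steps with a low temperature, and we need a class that is closed under mixtures. Mixtures of Gaussian networks qualify, but a single Gaussian network does not. For general classes we treat the M-step as a supervised learning oracle.

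\section{Background and Notation}

\subsection{Related Work}

Global guarantees for restricted actors contain a term that measures how well the class represents policy improvement. It is a greedy completeness error for conservative policy iteration and policy gradient \citep{cpi,scherrer,bhandari}, and a compatible approximation error for natural gradient and mirror descent \citep{agarwal,alfano}. \citet{sherman} replace it by a gradient dominance condition. The closest work on the off-policy problem is that of \citet{lzj}, who call the conflict between states \emph{contextual coupling}. They prove the lower bound mentioned above, and upper bounds that include an actor-critic incompatibility term. Our bounds have no such term. This is consistent with their lower bound, because $q_k$ lies outside the class.

Choosing among an actor's proposals with a critic is common in practice \citep{aql,hubert,greedyac,qmle}. At temperature zero our backup is the expected-max operator of \citet{emaq}, who study a fixed proposal distribution. With a fixed proposal, $M$ must grow with the inverse probability of proposing a good action, which can be $e^{D}$. Learning lists of candidates for one-step problems was studied by \citet{ross}.

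The idea that $M$ independent samples can lose to any one rival with probability only about $1/M$ comes from stable lotteries in social choice \citep{cheng,charikar}. \citet{cai} apply it to language model alignment, and show that no-regret self-play attains the bound on average. Our analysis of the M-step uses the optimality condition for likelihood maximisation over a convex set \citep{csiszar,li99}, and a logarithmic potential like that of Soft-Bayes \citep{softbayes}. To our knowledge, three things are new here: that the M-step of MPO is such a no-regret learner over any convex class, that this removes completeness assumptions from off-policy control, and that the resulting number of samples is a computational threshold.

\subsection{Markov Decision Processes}

We consider a Markov decision process (MDP) with standard Borel state and action spaces, rewards $r(s,a)\in[0,1]$, discount $\gamma$, horizon $H=1/(1-\gamma)$ and initial distribution $\rho$. We write $Pf(s,a)=\E[f(s')\mid s,a]$. A policy $\sigma$ has return $J(\sigma)$, value functions $V^\sigma,Q^\sigma$ and normalised discounted state-action distribution $d^\sigma$. Telescoping along a trajectory gives, for every bounded $V$,
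\begin{equation}\label{eq:pdl}
J(\sigma)-\E_\rho V=H\,\E_{d^\sigma}\big[r+\gamma PV-V\big].
\end{equation}

The actor belongs to a class $\Pi$ of policies that have densities with respect to a fixed measure on actions. We assume that $\Pi$ is \emph{convex}: $(1-\tau)\pi+\tau\pi'\in\Pi$ for all $\pi,\pi'\in\Pi$ and constants $\tau\in[0,1]$. Examples are the mixtures of any parametric family, and all policies that depend on the state through a given observation.

The replay distribution $\mu$ is an arbitrary distribution on states. We write $\mu\otimes\pi$ for the law of $s\sim\mu$, $a\sim\pi(\cdot|s)$, and $\KL_\mu(\pi\|\pi')=\E_\mu\KL(\pi(\cdot|s)\|\pi'(\cdot|s))$. The initial actor is $\pi_0\in\Pi$.

\begin{definition}
A policy $\pd$ is $C$-covered through $\pb\in\Pi$ if $d^{\pd}\le C\,\mu\otimes\pb$. We denote by $D$ a finite, positive upper bound on $\KL_\mu(\pb\|\pi_0)$.
\end{definition}

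If $\pd\in\Pi$ we take $\pb=\pd$, and the condition concerns only the states visited by $\pd$. The definition also admits policies outside $\Pi$. If $\pd$ switches between $n$ members of $\Pi$ by an arbitrary function of the state, we take $\pb$ to be their average and multiply $C$ by $n$.

\section{Policy Optimisation with Sampled Actions}

\subsection{Policy Improvement}

Iteration $k$ starts from an actor $\pi_k$ and a critic $Q_k$ with values in $[0,H]$. At state $s$ the E-step draws $a_1,\dots,a_M$ independently from $\pi_k(\cdot|s)$ and forms
\begin{equation}\label{eq:estep}
w_i=\frac{e^{Q_k(s,a_i)/\alpha}}{\sum_j e^{Q_k(s,a_j)/\alpha}},\qquad
v=\alpha\log\Big(\frac1M\sum_{i}e^{Q_k(s,a_i)/\alpha}\Big),\qquad V_k(s)=\E[v].
\end{equation}
For $\alpha=0$ the weights are uniform over the maximising indices and $v=\max_iQ_k(s,a_i)$. The policy $q_k$ plays $a_i$ with probability $w_i$, so executing it costs $M$ samples and $M$ evaluations of the critic. The Bellman residual is
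\[
e_k=r+\gamma PV_k-Q_k ,
\]
and we call the critic \emph{exact} if $e_k=0$. The map from $Q_k$ to $r+\gamma PV_k$ is a $\gamma$-contraction, so each actor has a unique exact critic. It is the $M$-sample form of the regularised Q-function in Eq.~(4) of \citet{mpo}.

The M-step is their Eq.~(11), up to an additive constant:
\begin{equation}\label{eq:mstep}
\pi_{k+1}\in\arg\max_{\pi\in\Pi}\ \E_{\mu\otimes q_k}\Big[\log\frac{\pi}{\pi_k}\Big]-\lambda\,\KL_\mu(\pi_k\|\pi).
\end{equation}
It is equivalent to minimising $\KL_\mu(t_k\|\pi)$ for the target $t_k=(q_k+\lambda\pi_k)/(1+\lambda)$. We call the M-step \emph{exact} if $\pi_{k+1}$ attains the maximum. Otherwise we measure its error by
\[
\zeta_k=\E_{\mu\otimes t_k}\big[\pb/\pi_{k+1}\big]-1 \qquad (\text{with } 0/0=0).
\]
This is the rate at which the log-likelihood of the target would rise if a little of $\pb$ were mixed into $\pi_{k+1}$. It is an optimisation error only, and can vanish when the class fits the target very badly.

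\begin{theorem}\label{thm:main}
Let $\lambda=M$ and $\alpha\ge0$, and let $\pd$ be $C$-covered through $\pb$.

\noindent(a) If the critics and M-steps are exact and $K\ge MD$, then
\[
\frac1K\sum_{k<K}\big(J(\pd)-J(q_k)\big)\le\frac{6H^2C}{M}+\alpha H\log(1+6C).
\]
(b) For arbitrary critics and M-steps and any $K\ge1$, put
\[
W=\frac1{\log2}\Big(\frac1M+\frac DK+\frac1K\sum_{k<K}\zeta_k\Big),\qquad
\varepsilon=\frac1K\sum_{k<K}\big(\E_{d^{\pd}}e_k-\E_{d^{q_k}}e_k\big).
\]
Then the same average is at most $2H^2CW+\alpha H\log(1+2MCW)+H\varepsilon$.
\end{theorem}

The iterations do not use $\rho$, $\pd$ or any state density ratio, so one run satisfies the bound for all initial distributions and comparators at once. In case (a) the proof shows that the bound also holds for the single iterate with the largest $\E_\rho V_k$.

Section~\ref{sec:hard} shows that the actor alone cannot have this guarantee. However, if the class contains an optimal policy, then selection by the critic is needed only during training.

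\begin{theorem}\label{thm:proper}
Suppose that $\Pi$ contains a policy $\pi^*$ that is optimal from every state, with $\KL_\mu(\pi^*\|\pi_0)\le D$. Suppose also that the discounted state distribution of every policy, started from $\rho$ or from $\mu$, is at most $C\mu$. Let $M\ge2$ and use exact M-steps.

First run $K\ge MD$ iterations with $\alpha=0$, $\lambda=M$ and exact critics, and let $\bar Q$ be the average of these critics. Then restart from $\pi_0$ and run $K'$ iterations with the fixed critic $\bar Q$, $\lambda=0$ and $\alpha=H\sqrt{K'/(8D)}$. The actors $\pi'_k\in\Pi$ of the second run satisfy
\[
\frac1{K'}\sum_{k<K'}\big(J(\pi^*)-J(\pi'_k)\big)\le\frac{6H^3C^2}{M}+H^2C\sqrt{\frac{2D}{K'}} .
\]
\end{theorem}

Both theorems follow from one lemma about each step. The proofs are in Appendices~\ref{app:main} and~\ref{app:proper}.

\subsection{E-Step}

Define the \emph{selection probability} $\omega_k(s,a)$ as the expected weight of $a$ in the list $(a,a_2,\dots,a_M)$, where $a_2,\dots,a_M$ are drawn from $\pi_k(\cdot|s)$. It is defined for every action, including those that the actor never proposes. Let
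\[
\Phi(x)=2Hx+\alpha\log(1+2Mx),
\]
which is concave and increasing on $[0,\infty)$.

\begin{lemma}\label{lem:e}
(i) $q_k=M\omega_k\pi_k$, and $0\le V_k(s)\le\E_{a\sim q_k(\cdot|s)}Q_k(s,a)$.
(ii) $Q_k(s,a)-V_k(s)\le\Phi(\omega_k(s,a))$ for all $s$ and $a$.
\end{lemma}

Thus the factor by which the E-step boosts an action also bounds the loss from not playing it.

\subsection{M-Step}

\begin{lemma}\label{lem:m}
(i) An exact M-step has $\zeta_k\le0$ for every $\pb\in\Pi$.
(ii) If $\lambda>0$ or $\alpha>0$, then for any sequence of critics
\[
\sum_{k<K}\E_{\mu\otimes\pb}\log\frac{\lambda+M\omega_k}{\lambda+1}\le D+\sum_{k<K}\zeta_k .
\]
(iii) If $\lambda=M$, then for any sequence of critics
\begin{equation}\label{eq:win}
\frac1K\sum_{k<K}\E_{\mu\otimes\pb}\,\omega_k\le W,
\end{equation}
and $W\le3/M$ when the M-steps are exact and $K\ge MD$.
\end{lemma}

The KL penalty is what turns (ii) into (iii). With $\lambda=0$ the logarithm can be very negative, so states where $\pb$ is poor can hide states where it is needed. With $\lambda=M$ the logarithm is never below $-1/M$.

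Theorem~\ref{thm:main} uses the M-step only through~\eqref{eq:win}. This inequality survives the use of finite data.

\begin{proposition}\label{prop:data}
Let $\Pi$ be the convex hull of $N\ge2$ policies, and let $\lambda=M$.

\noindent(a) \emph{Finite buffer.} Let $\pi_0$ be the uniform mixture and let the critics lie in a fixed finite set $\mathcal F$. Run $K\ge M\log N$ exact M-steps on the empirical distribution of $n$ independent states from $\mu$. With probability at least $1-\eta$, Theorem~\ref{thm:main}(b) holds with
\[
W=\frac6M+\frac2n\log\frac{N^M|\mathcal F|}{\eta}.
\]
(b) \emph{Sampled integrals.} Suppose $\frac12\le\pi/\pi_0\le L$ for all $\pi\in\Pi$. In each iteration draw $n$ fresh states $s_j\sim\mu$ with $M$ actions each, and maximise $\sum_{j,i}(1+w_{ij})\log\pi(a_{ij}|s_j)$ over $\Pi$. Then $\E\zeta_k\le8L^2\sqrt{2\log N/n}$.
\end{proposition}

The number of buffer states in (a) does not depend on the action space. In (b) the ratio $L$ appears because a sampler has to find a good action before reinforcing it. It affects the cost of training, but not $M$.

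\section{Policy Evaluation}

Theorem~\ref{thm:main} allows any critic, and we now give three ways to obtain one. The proofs are in Appendix~\ref{app:critic}. Throughout this section the M-steps are exact, $\lambda=M$ and $K\ge MD$.

\paragraph{One backup per iteration.} No inner loop is required. It is enough to use the soft maximum~\eqref{eq:estep} of the sampled next actions, in place of their mean, in the temporal-difference target.

\begin{corollary}\label{cor:one}
Let $Q_0=0$ and $Q_{k+1}=r+\gamma PV_k$. Then Theorem~\ref{thm:main}(a) holds, with an extra term $H^2/K$, when $q_k$ is replaced by the policy that plays $q_k,q_{k-1},\dots,q_1$ in turn and then acts arbitrarily.
\end{corollary}

\paragraph{Offline data.} \citet{lzj}, following \citet{xie}, assume a pessimistic oracle. Given a policy $\sigma$, it returns a function $f$ with values in $[0,H]$ such that, with $f^\sigma(s)=\E_{a\sim\sigma(\cdot|s)}f(s,a)$,
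\[
\E_\rho f^\sigma\le J(\sigma)+H\epsilon_r,\qquad \E_{d^{\pd}}\big[r+\gamma Pf^\sigma-f\big]\le\epsilon_b .
\]
In iteration $k$ we call it $T$ times. The $t$-th call returns $f_{k,t}$ for the policy $\sigma_{k,t}$ that draws $M$ actions from $\pi_k$ and selects with weights proportional to $\exp(\kappa\sum_{u<t}f_{k,u}(s,a_i))$, where $\kappa=H^{-1}\sqrt{8\log M/T}$. We then perform the E-step and M-step with $Q_k=\frac1T\sum_tf_{k,t}$ and $\alpha=0$.

\begin{corollary}\label{cor:offline}
If $\pd$ is $C$-covered, the average of $J(\pd)-J(\sigma_{k,t})$ over $k$ and $t$ is at most
\[
\frac{6H^2C}{M}+H^2\sqrt{\frac{\log M}{2T}}+H(\epsilon_r+\epsilon_b).
\]
\end{corollary}

\paragraph{A self-generated buffer.} In a linear MDP \citep{jin} the agent can produce the coverage it needs. Suppose that there are known features $\phi(s,a)\in\mathbb R^m$ with $\|\phi\|\le1$, and that every bounded $f$ satisfies $Pf=\phi^\top\theta_f$ with $\|\theta_f\|\le\sqrt m\,\|f\|_\infty$. We grow the buffer in the manner of the policy cover of \citet{pcpg}, using exact expectations.

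Given policies $\sigma_1,\dots,\sigma_{j-1}$, round $j$ sets
\[
\Lambda_j=\frac1MI+\sum_{i<j}\E_{d^{\sigma_i}}[\phi\phi^\top],\qquad U_j=\{(s,a):\phi^\top\Lambda_j^{-1}\phi>1\}.
\]
Its buffer $\mu_j$ is the uniform mixture of $\rho$ and the $j-1$ laws of the next state under $d^{\sigma_i}$, $i<j$. We run $K$ iterations from $\pi_0$ with $\alpha=0$, using the critics that solve $Q_k=H$ on $U_j$ and $Q_k=r+\gamma PV_k$ elsewhere. Backups are thus needed only where the data cover the features. Finally $\sigma_j$ is the policy $q_k$ with the largest $\E_\rho V_k$.

\begin{theorem}\label{thm:linear}
For every $\pd\in\Pi$ with $\sup_s\KL(\pd(\cdot|s)\|\pi_0(\cdot|s))\le D$,
\[
\frac1T\sum_{j=1}^T\big(J(\pd)-J(\sigma_j)\big)\le2H^2\Big(\sqrt{\frac{m+3T}{M}}+\frac{m\log(1+TM)}{T}\Big).
\]
\end{theorem}

Accuracy $\delta$ therefore needs $T=\tilde O(mH^2/\delta)$ rounds and $M=\tilde O(mH^6/\delta^3)$ samples. No coverage is assumed, and the class $\Pi$ need not be related to the features.

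\section{Lower Bounds}

\subsection{The Number of Sampled Actions}\label{sec:hard}

We now ask whether any efficient algorithm could use fewer samples. Fix $H$, $C$, $\delta$ and $M$, and consider the following problem.

\begin{quote}
\textbf{Policy search with $M$ samples.} The input is an explicit finite MDP with horizon $H$, a distribution $\mu$ and an observation map $\psi$. Let $\Pi$ consist of all policies that depend on $s$ only through $\psi(s)$. The output is an actor in $\Pi$, together with a rule that sees the full state and selects one of $M$ independent samples from the actor. The resulting return must be at least $J(\pd)-\delta$ for every $\pd\in\Pi$ whose discounted state distribution is at most $C\mu$.
\end{quote}

\begin{theorem}\label{thm:hard}
Let $H$, $C\ge4$ and $0<\delta\le H/10$ be rational.

\noindent(a) If $M\ge7H^2C/\delta$, then MPO solves the problem in time polynomial in $M$ and the size of the input.

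\noindent(b) For every $\xi\in(0,1)$ there is $H_0$ such that the problem is NP-hard whenever $H\ge H_0$ and $M\le(H^2C/\delta)^{1-\xi}$.
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, the exponents of $H$, $C$ and $\delta$ in Theorem~\ref{thm:main} are therefore all optimal, even for algorithms that know the MDP. The theorem also shows that the M-step does not hide the difficulty of policy search. For these classes the M-step is just an average, while optimising the return over the class is NP-hard. The proof is in Appendix~\ref{app:hard}. Part (b) relies on the hardness of constraint satisfaction proved by \citet{mz}.

\subsection{Ablations}\label{sec:ablation}

Two other ingredients of Theorem~\ref{thm:main} are also necessary. The first is that the critic evaluates $q_k$. The implementation of \citet{mpo} evaluates the actor instead (their Eq.~(5)). The second is the KL penalty in the M-step.

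\begin{proposition}\label{prop:ablation}
Let $\alpha=0$ and $M\ge2$, and let the M-steps be exact.

\noindent(a) There is a three-state MDP, with a convex class containing an optimal policy and with $H=C=10$ and $D=\log2$, in which the critics $Q_k=Q^{\pi_k}$ leave $q_k$ suboptimal by more than $0.2$ for all $k$, $M$ and $\lambda$.

\noindent(b) For every $n$ there is a tabular problem with $H=2n$, $C=n+1$ and $D=\log(4nM)$ in which exact critics and $\lambda=0$ leave $q_k$ suboptimal by at least $1/8$ for all $k<T_n$, where $T_1=1$ and $T_{j+1}=M^{T_j}$.
\end{proposition}

The proof is in Appendix~\ref{app:ablation}. There we also show that the MDP in (a) is a counterexample to the monotonic improvement claim in Appendix~A of \citet{mpo}. Our own analysis does not use monotonic improvement.

\section{Conclusion}

We have shown that a restricted actor, trained off-policy by penalised maximum likelihood, yields a policy that competes with its whole class once the critic chooses among a few of its samples. The number of samples is $O(H^2C/\delta)$ in any action space, and no efficient algorithm can lower the exponents unless $\mathrm P=\mathrm{NP}$. The analysis suggests using mixture actors, backing up the soft maximum of the sampled actions, and acting with the E-step policy. We have not tested these changes experimentally. Guarantees for the last iterate and for a single Gaussian actor remain open.

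\begin{thebibliography}{99}\small
\bibitem[Abdolmaleki et~al.(2018)]{mpo} A.~Abdolmaleki, J.~T. Springenberg, Y.~Tassa, R.~Munos, N.~Heess, and M.~Riedmiller. Maximum a posteriori policy optimisation. In \emph{ICLR}, 2018. arXiv:1806.06920.
\bibitem[Agarwal et~al.(2020)]{pcpg} A.~Agarwal, M.~Henaff, S.~Kakade, and W.~Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. In \emph{NeurIPS}, 2020.
\bibitem[Agarwal et~al.(2021)]{agarwal} A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem[Alfano et~al.(2023)]{alfano} C.~Alfano, R.~Yuan, and P.~Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. In \emph{NeurIPS}, 2023.
\bibitem[Bhandari and Russo(2024)]{bhandari} J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024.
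\bibitem[Cai and Zheng(2026)]{cai} Y.~Cai and W.~Zheng. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Charikar et~al.(2025)]{charikar} M.~Charikar, P.~Ramakrishnan, Z.~Tan, and K.~Wang. Metric distortion for tournament voting and beyond. arXiv:2505.13630, 2025.
\bibitem[Cheng et~al.(2020)]{cheng} Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang. Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 2020.
\bibitem[Csisz\'ar and Tusn\'ady(1984)]{csiszar} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Supplement 1, 1984.
\bibitem[Ghasemipour et~al.(2021)]{emaq} S.~K.~S. Ghasemipour, D.~Schuurmans, and S.~Gu. EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. In \emph{ICML}, 2021.
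\bibitem[Hubert et~al.(2021)]{hubert} T.~Hubert, J.~Schrittwieser, I.~Antonoglou, M.~Barekatain, S.~Schmitt, and D.~Silver. Learning and planning in complex action spaces. In \emph{ICML}, 2021.
\bibitem[Jin et~al.(2020)]{jin} C.~Jin, Z.~Yang, Z.~Wang, and M.~Jordan. Provably efficient reinforcement learning with linear function approximation. In \emph{COLT}, 2020.
\bibitem[Kakade and Langford(2002)]{cpi} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.
\bibitem[Krishnamurthy et~al.(2025)]{kls} A.~Krishnamurthy, G.~Li, and A.~Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
\bibitem[Li(1999)]{li99} J.~Q. Li. \emph{Estimation of Mixture Models}. PhD thesis, Yale University, 1999.
\bibitem[Li et~al.(2026)]{lzj} X.~Li, Y.~Zhang, and N.~Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811, 2026.
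\bibitem[Littman(1994)]{littman} M.~Littman. Memoryless policies: Theoretical limitations and practical results. In \emph{Simulation of Adaptive Behavior}, 1994.
\bibitem[Minzer and Zheng(2025)]{mz} D.~Minzer and K.~Z. Zheng. Near optimal hardness of approximating $k$-CSP. arXiv:2510.23991, 2025.
\bibitem[Neumann et~al.(2023)]{greedyac} S.~Neumann, S.~Lim, A.~Joseph, Y.~Pan, A.~White, and M.~White. Greedy actor-critic: A new conditional cross-entropy method for policy improvement. In \emph{ICLR}, 2023.
\bibitem[Orseau et~al.(2017)]{softbayes} L.~Orseau, T.~Lattimore, and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In \emph{ALT}, 2017.
\bibitem[Ross et~al.(2013)]{ross} S.~Ross, J.~Zhou, Y.~Yue, D.~Dey, and J.~A. Bagnell. Learning policies for contextual submodular prediction. In \emph{ICML}, 2013.
\bibitem[Scherrer and Geist(2014)]{scherrer} B.~Scherrer and M.~Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. In \emph{ECML PKDD}, 2014.
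\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem[Sherman et~al.(2025)]{sherman} U.~Sherman, T.~Koren, and Y.~Mansour. Convergence of policy mirror descent beyond compatible function approximation. In \emph{ICML}, 2025.
\bibitem[Tavakoli et~al.(2024)]{qmle} A.~Tavakoli, S.~Ghiassian, and N.~Raki\'cevi\'c. Learning in complex action spaces without policy gradients. arXiv:2410.06317, 2024.
\bibitem[Van~de Wiele et~al.(2020)]{aql} T.~Van~de Wiele, D.~Warde-Farley, A.~Mnih, and V.~Mnih. Q-learning in enormous action spaces via amortized approximate maximization. arXiv:2001.08116, 2020.
\bibitem[Xie et~al.(2021)]{xie} T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro, and A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. In \emph{NeurIPS}, 2021.
\end{thebibliography}

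\appendix

\section{Proof of the global guarantee}\label{app:main}

\subsection{E-Step: proof of Lemma~\ref{lem:e}}

(i) The samples are exchangeable, so for bounded $f$ we have
\[
\E\sum_iw_if(a_i)=M\,\E[w_1f(a_1)]=\E_{a\sim\pi_k(\cdot|s)}[M\omega_k(s,a)f(a)].
\]
This identifies $q_k$. Since $Q_k\ge0$ we have $v\ge0$. Also $v=\sum_iw_iQ_k(s,a_i)-\alpha\KL(w\|\mathrm{uniform})$, which gives the upper bound on $V_k$.

(ii) Fix $s$ and $a$, and draw $a_1,\dots,a_M$ from the actor. Let $v$ be the value of this list, and let $w$ be the weight of $a$ in the list $(a,a_2,\dots,a_M)$. We claim that $Q_k(s,a)-v\le\Phi(w)$.

If $w\ge\frac12$, then $Q_k(s,a)-v\le H\le2Hw$. If $w<\frac12$ and $\alpha=0$, then some $a_i$ with $i\ge2$ has $Q_k(s,a_i)\ge Q_k(s,a)$, so $Q_k(s,a)-v\le0$. If $w<\frac12$ and $\alpha>0$, dropping $a_1$ from the sum in $v$ gives
\[
Q_k(s,a)-v\le\alpha\log\frac{Me^{Q_k(s,a)/\alpha}}{\sum_{i\ge2}e^{Q_k(s,a_i)/\alpha}}=\alpha\log\frac{Mw}{1-w}\le\alpha\log(2Mw).
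\]
This proves the claim. Now take expectations and use the concavity of $\Phi$. \qed

\subsection{M-Step: proof of Lemma~\ref{lem:m}}

By Lemma~\ref{lem:e}(i), $t_k=g_k\pi_k$ with $g_k=(\lambda+M\omega_k)/(\lambda+1)\le M$.

(i) We have $\KL_\mu(t_k\|\pi_{k+1})\le\KL_\mu(t_k\|\pi_k)\le\log M$. Hence $X=\pb/\pi_{k+1}$ is finite almost surely under $\mu\otimes t_k$. For $\tau\in(0,\frac12]$ the policy $(1-\tau)\pi_{k+1}+\tau\pb$ lies in $\Pi$, so optimality gives
\[
\E_{\mu\otimes t_k}\big[\tau^{-1}\log(1+\tau(X-1))\big]\le0 .
\]
The integrand is at least $-2\log2$, and it increases to $X-1$ as $\tau\downarrow0$. Monotone convergence gives $\zeta_k\le0$.

(ii) We may assume that every $\zeta_k$ is finite. The function $\log g_k$ is bounded, because $g_k\ge\lambda/(\lambda+1)$, and $g_k\ge e^{-H/\alpha}$ when $\alpha>0$. Let $D_k=\KL_\mu(\pb\|\pi_k)$ and suppose that $D_k<\infty$. Under $\mu\otimes\pb$ we then have $t_k>0$ almost surely and $\E[t_k/\pi_{k+1}]=1+\zeta_k$. Integrate the identity
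\[
\log\frac{\pb}{\pi_{k+1}}=\log\frac{\pb}{\pi_k}-\log g_k+\log\frac{t_k}{\pi_{k+1}}
\]
under $\mu\otimes\pb$, and apply $\log x\le x-1$ to the last term. This gives
\[
D_{k+1}\le D_k-\E_{\mu\otimes\pb}\log g_k+\zeta_k .
\]
By induction every $D_k$ is finite. Sum over $k$ and use $D_0\le D$ and $D_K\ge0$.

(iii) For $\lambda=M$ we have $g_k=(1+\omega_k)/(1+1/M)$. Since $\omega_k\in[0,1]$, it follows that $\log g_k\ge\omega_k\log2-1/M$. Substituting in (ii) gives~\eqref{eq:win}. The last claim follows from (i) and $2/\log2<3$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1:} We bound the advantage of the comparator. Lemma~\ref{lem:e}(ii) and Jensen's inequality give the first inequality below. Coverage, $\omega_k\ge0$ and~\eqref{eq:win} give the second:
\begin{equation}\label{eq:regret}
\frac1K\sum_{k<K}\E_{d^{\pd}}[Q_k-V_k]\le\Phi\Big(\frac1K\sum_{k<K}\E_{d^{\pd}}\,\omega_k\Big)\le\Phi(CW).
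\end{equation}

\paragraph{Step 2:} We apply~\eqref{eq:pdl} with $V=V_k$ to both policies. For $q_k$ we also use Lemma~\ref{lem:e}(i):
\begin{align}
J(\pd)-\E_\rho V_k&=H\,\E_{d^{\pd}}[Q_k-V_k]+H\,\E_{d^{\pd}}e_k,\label{eq:upper}\\
J(q_k)-\E_\rho V_k&\ge H\,\E_{d^{q_k}}e_k.\label{eq:lower}
\end{align}

\paragraph{Step 3:} Subtracting~\eqref{eq:lower} from~\eqref{eq:upper} and averaging bounds the average gap by $H\Phi(CW)+H\varepsilon$, which is (b). In case (a) we have $\varepsilon=0$ and $W\le3/M$. \qed

\section{Proof of the guarantee for the actor}\label{app:proper}

We prove Theorem~\ref{thm:proper}, taking $\pb=\pi^*$. Write $V^*$ and $Q^*$ for the optimal value functions.

\paragraph{Step 1:} We show that $\bar Q$ is accurate on optimal actions. At $\alpha=0$ the exact critic is $Q^{q_k}$, so $Q_k\le Q^*$ and $\bar Q\le Q^*$. Let $(s_t,a_t)$ be a trajectory of $\pi^*$ with $s_0\sim\mu$. We have $Q^*-Q_k=\gamma P(V^*-V_k)$ and $V^*-V_k=\E_{\pi^*}[Q^*-Q_k]+\E_{\pi^*}[Q_k-V_k]$. Unrolling these identities, and then using Lemma~\ref{lem:e}(ii) and coverage,
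\[
\E_{\mu\otimes\pi^*}[Q^*-Q_k]=\sum_{t\ge1}\gamma^t\,\E\big[Q_k(s_t,a_t)-V_k(s_t)\big]\le2H^2C\,\E_{\mu\otimes\pi^*}\omega_k .
\]
By~\eqref{eq:win}, $\E_{\mu\otimes\pi^*}[Q^*-\bar Q]\le6H^2C/M$.

\paragraph{Step 2:} We show that the second run maximises $\bar Q$ over the class. Hoeffding's lemma for the uniform distribution on a list gives $v\le\frac1M\sum_i\bar Q(s,a_i)+H^2/(8\alpha)$. Also $\log(Mw_1)=(\bar Q(s,a_1)-v)/\alpha$. Setting $a_1=a$ and applying Jensen's inequality, the selection probabilities of the second run satisfy
\[
\log\big(M\omega_k(s,a)\big)\ge\frac{1-1/M}{\alpha}\Big(\bar Q(s,a)-\E_{b\sim\pi'_k(\cdot|s)}\bar Q(s,b)\Big)-\frac{H^2}{8\alpha^2}.
\]
Lemma~\ref{lem:m}(ii) with $\lambda=0$, together with $M\ge2$, now yields
\[
\frac1{K'}\sum_{k<K'}\big(\E_{\mu\otimes\pi^*}\bar Q-\E_{\mu\otimes\pi'_k}\bar Q\big)\le2\Big(\frac{\alpha D}{K'}+\frac{H^2}{8\alpha}\Big)=H\sqrt{\frac{2D}{K'}} .
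\]

\paragraph{Step 3:} Apply~\eqref{eq:pdl} with $V=V^*$. Since $V^*-Q^*\ge0$ and $\bar Q\le Q^*$,
\[
J(\pi^*)-J(\pi'_k)=H\,\E_{d^{\pi'_k}}[V^*-Q^*]\le HC\big(\E_{\mu\otimes\pi^*}Q^*-\E_{\mu\otimes\pi'_k}\bar Q\big).
\]
Average over $k$ and insert the bounds of Steps 1 and 2. \qed

\section{Proofs for finite data and policy evaluation}\label{app:critic}

\subsection{Proof of Proposition~\ref{prop:data}}

(a) Let $\mu_n$ be the empirical distribution. Every $\pb\in\Pi$ satisfies $\pb\le N\pi_0$, so Lemma~\ref{lem:m} applies to $\mu_n$ with $D=\log N$. The average of $\E_{\mu_n\otimes\pb}\,\omega_k$ is therefore at most $3/M$.

Choose $Q\in\mathcal F$ and a sequence of $M$ of the $N$ base policies. Let $f(s)\in[0,1]$ be the expected weight $w_1$ when each $a_i$ is drawn from the $i$-th policy of the sequence. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E\exp\big(n(\frac12\E_\mu f-\E_{\mu_n}f)\big)\le1$. By Markov's inequality and a union bound, with probability at least $1-\eta$ all $N^M|\mathcal F|$ such functions satisfy
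\[
\E_\mu f\le2\,\E_{\mu_n}f+\frac2n\log\frac{N^M|\mathcal F|}{\eta}.
\]
The function $s\mapsto\E_{a\sim\pb(\cdot|s)}\omega_k(s,a)$ is a convex combination of them, so it satisfies the same inequality. Averaging over $k$ gives~\eqref{eq:win} with the stated $W$.

(b) Condition on the past. Let $\hat\nu$ put mass $(1+w_{ij})/(n(M+1))$ on $(s_j,a_{ij})$. Its mean is $\nu=\mu\otimes t_k$. The argument for Lemma~\ref{lem:m}(i) gives $\E_{\hat\nu}[\pb/\pi_{k+1}]\le1$, and hence
\[
\zeta_k\le\sup_{\pi\in\Pi}\big(\E_\nu[\pb/\pi]-\E_{\hat\nu}[\pb/\pi]\big).
\]
By Jensen's inequality, the expected supremum can only increase if we keep one action per state, drawn in proportion to its mass. This gives $n$ independent samples from $\nu$.

We now use three standard facts \citep[Chapter~26]{ssbd}. By symmetrisation, the expected supremum is at most twice the Rademacher complexity of $\{\pb/\pi\}$. The map $x\mapsto(\pb/\pi_0)/x$ is $4L$-Lipschitz on $[\frac12,\infty)$, so by contraction this complexity is at most $4L$ times that of $\{\pi/\pi_0\}$. The last class is the convex hull of $N$ functions bounded by $L$, so by Massart's lemma its complexity is at most $L\sqrt{2\log N/n}$. \qed

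\subsection{Proof of Corollary~\ref{cor:one}}

We have $V_0=0$, and $V_k\le\E_{q_k}[r+\gamma PV_{k-1}]$ by Lemma~\ref{lem:e}(i). By induction the non-stationary policy has value at least $V_k$ at every state. Moreover $e_k=Q_{k+1}-Q_k$, so $\sum_{k<K}e_k=Q_K\le H$. Now average~\eqref{eq:upper} and apply~\eqref{eq:regret}. \qed

\subsection{Proof of Corollary~\ref{cor:offline}}

Write $\sigma=\sigma_{k,t}$ and $f=f_{k,t}$. Equation~\eqref{eq:pdl} with $V=f^\sigma$ and the two properties of the oracle give
\[
J(\pd)-J(\sigma)\le H\,\E_{d^{\pd}}[f-f^\sigma]+H(\epsilon_r+\epsilon_b).
\]
For a fixed state and list, the selection weights are exponential weights over $M$ experts with gains in $[0,H]$. Their average regret is at most $H\sqrt{\log M/(2T)}$ \citep[Theorem~2.2]{cbl}. Taking expectations over the list, the average of $f^\sigma(s)$ over $t$ is at least $V_k(s)-H\sqrt{\log M/(2T)}$. The average of $f$ over $t$ is $Q_k$. It remains to apply~\eqref{eq:regret}, which holds for any critics. \qed

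\subsection{Proof of Theorem~\ref{thm:linear}}

Fix a round $j$. Let $f(s)=\frac1K\sum_k\E_{a\sim\pd(\cdot|s)}\omega_k(s,a)\in[0,1]$ and $B=\sqrt{(m+3T)/M}$.

\paragraph{Step 1:} Applying~\eqref{eq:win} to $\mu_j$ gives $\E_\rho f+\sum_{i<j}\E_{d^{\sigma_i}}Pf\le3j/M$. Hence $\E_\rho f\le\min(1,3j/M)\le B$. For $(s,a)\notin U_j$, the Cauchy--Schwarz inequality gives
\[
Pf(s,a)^2\le\theta_f^\top\Lambda_j\theta_f\le\frac mM+\sum_{i<j}\E_{d^{\sigma_i}}(Pf)^2\le B^2 .
\]

\paragraph{Step 2:} Let $\Delta=V^{\pd}-\frac1K\sum_kV_k$ and $z=\max\big(0,\sup_{(s,a)\notin U_j}P\Delta(s,a)\big)$. On $U_j$ we have $Q^{\pd}\le H=Q_k$. Elsewhere $Q^{\pd}-Q_k=\gamma P(V^{\pd}-V_k)$. Together with Lemma~\ref{lem:e}(ii) this gives $\Delta\le2Hf+\gamma z$. By Step 1, $z\le2HB+\gamma z$, so $z\le2H^2B$. Therefore $\E_\rho\Delta\le2HB+\gamma z\le2H^2B$.

The chosen iterate thus has $\E_\rho V_k\ge J(\pd)-2H^2B$. Its residual is at least $-H$ on $U_j$ and is zero elsewhere, so~\eqref{eq:lower} gives
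\[
J(\pd)-J(\sigma_j)\le2H^2B+H^2d^{\sigma_j}(U_j).
\]

\paragraph{Step 3:} We use Markov's inequality, the bound $\min(1,x)\le2\log(1+x)$, and $1+\mathrm{tr}A\le\det(I+A)$ for $A\succeq0$:
\[
d^{\sigma_j}(U_j)\le\min\big(1,\mathrm{tr}[\Lambda_j^{-1}(\Lambda_{j+1}-\Lambda_j)]\big)\le2\log\frac{\det\Lambda_{j+1}}{\det\Lambda_j}.
\]
The sum of these terms over $j\le T$ is at most $2m\log(1+TM)$. \qed

\section{Proof of the threshold}\label{app:hard}

\subsection{Proof of Theorem~\ref{thm:hard}(a)}

Let $A\ge2$ be the number of actions. Take $\pi_0$ uniform, $\alpha=0$, $\lambda=M$ and $K=\lceil M\log A\rceil$, so that $D=\log A$. The maximum of $M$ samples has distribution function $F^M$ when one sample has distribution function $F$. Hence $V_k$ and $q_k$ can be computed by sorting the actions at each state. Value iteration gives a critic with $|e_k|\le\delta/(14H)$ in polynomial time and precision.

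The exact M-step sets the actor at observation $o$ to $\E_\mu[t_k(\cdot|s)\mid\psi(s)=o]$, and leaves it unchanged if $o$ has no mass. We round the result to a distribution whose entries are smaller by a factor of at most $1+1/(20M)$. Then $\zeta_k\le1/(20M)$, and so $W\le2.05/(M\log2)\le3/M$. In one iteration an entry falls by a factor of at most $(1+1/M)(1+1/(20M))$. All entries therefore stay above $A^{-O(1)}$, and $O(\log(MA))$ bits per entry suffice.

By Theorem~\ref{thm:main}(b) the average gap is at most $6H^2C/M+\delta/7\le\delta$. We compute each $J(q_k)$ by solving a linear system and output the best iterate. \qed

\subsection{Proof of Theorem~\ref{thm:hard}(b)}

An $\ell$-CSP with alphabet size $R$ has a set $E$ of constraints. Each constraint involves $\ell$ distinct variables and lists the tuples of labels that satisfy it. The value of an instance is the largest fraction of constraints satisfied by one assignment. We use the following result.

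\medskip\noindent\textbf{Theorem} \citep[Theorem~1.4]{mz}. \emph{For all $\epsilon,\epsilon'>0$, every arity $\ell$ and every sufficiently large $R$, it is NP-hard to distinguish $\ell$-CSPs with alphabet size $R$ and value at least $1-\epsilon'$ (YES) from those with value at most $R^{-(1-\epsilon)(\ell-1)}$ (NO).}

\paragraph{Step 1: Parameters.} Put $Z=H^2C/\delta$, so that $Z\ge40H$. Let
\[
\ell=\lceil8/\xi\rceil,\qquad R=\lfloor Z^{1-\xi/4}\rfloor,\qquad T=\lceil100R^{1+\xi/4}\rceil,\qquad p=\frac{10\delta}{H^2}\le\frac1H .
\]
Take $\epsilon'=1/100$ and $\epsilon=\xi/(4\ell)$. NO instances then have value at most $R^{-\ell+1+\xi/4}$. If $H_0$ is large enough in terms of $\xi$, then the cited theorem applies to $R$, and
\begin{equation}\label{eq:params}
\gamma^{\ell+2}\ge\tfrac12,\qquad 4pT\ell\le C,\qquad M^\ell R^{-\ell+1+\xi/4}\le\tfrac12 .
\end{equation}
The second inequality says that $T\le Z/(40\ell)$, which holds because $T\le101Z^{1-\xi^2/16}$. The third holds because $M\le Z^{1-\xi}\le R^{1-\xi/4}\le R^{1-2/\ell}$.

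\paragraph{Step 2: Few satisfying tuples.} Compute the average number of satisfying tuples per constraint. If it exceeds $R^{1+\xi/4}$, a uniformly random assignment shows that the instance is not a NO instance, and we answer YES. Otherwise at most $1/100$ of the constraints have more than $T$ satisfying tuples, and for these we keep only $T$ tuples. A YES instance now has value at least $49/50$, and the value of a NO instance has not increased. If there are no satisfying tuples at all, we answer NO.

\paragraph{Step 3: The MDP.} The actions are $1,\dots,T$, and the first $R$ of them also serve as labels. The states are a start state $s_0$, an absorbing state $\bot$, the constraints $c\in E$, and the triples $(c,x,j)$, where $x$ is a satisfying tuple of $c$ and $1\le j\le\ell$. The reward is $0$ at $\bot$ and $1$ elsewhere. The transitions are as follows.
\begin{itemize}
\item From $s_0$ the process moves to a uniformly random constraint with probability $p$, and otherwise stays. We call such a move the start of a \emph{test}.
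\item At $c$ the action names a satisfying tuple $x$, and the process moves to $(c,x,1)$. An action that names no tuple leads to $\bot$.
\item At $(c,x,j)$ the action $x_j$ leads to $(c,x,j+1)$, or back to $s_0$ if $j=\ell$. Every other action leads to $\bot$.
\end{itemize}
The observation at $(c,x,j)$ is the $j$-th variable $c_j$ of $c$. All other states are observed exactly. The distribution $\mu$ gives mass $\frac14$ to each of $s_0$, $\bot$, the set of constraints and the set of triples, uniformly within each set.

Under any policy, each constraint and each triple has discounted probability at most $p/|E|$. There are at most $|E|T\ell$ triples. By~\eqref{eq:params}, the discounted state distribution of every policy is therefore at most $\max(4,4pT\ell)\,\mu\le C\mu$.

\paragraph{Step 4: YES instances have a good policy.} Call $H-J$ the \emph{loss} of a policy. Take an assignment of value at least $49/50$. Let $\pd\in\Pi$ name the assigned tuple at $c$ whenever that tuple is available, and play the assigned label at each variable. It fails a test with probability at most $1/50$. Its loss $y$ therefore satisfies $y\le\gamma(1-p)y+\gamma p(H/50+y)$, which gives $y\le pH^2/50=\delta/5$. A valid output must have loss at most $6\delta/5$.

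\paragraph{Step 5: Deciding the instance.} For the output actor $\pi$, compute
\[
\beta(\pi)=\frac{M^\ell}{|E|}\sum_{c\in E}\ \sum_{x\text{ satisfying }c}\ \prod_{j=1}^\ell\pi(x_j\mid c_j).
\]
The label $x_j$ is among the $M$ fresh samples at $(c,x,j)$ with probability at most $M\pi(x_j|c_j)$. So every selection rule passes each test with probability at most $\beta(\pi)$.

Suppose that $\beta(\pi)\le\frac12$, and let $y$ be the infimum of the loss over all selection rules. A failed test reaches $\bot$ within $\ell+1$ steps of the constraint state. Hence $y\ge\gamma(1-p)y+\gamma^{\ell+2}pH/2$. Since $1-\gamma(1-p)\le2/H$, we obtain $y\ge pH^2/8=5\delta/4$. This exceeds $6\delta/5$, so on a YES instance the output must have $\beta(\pi)>\frac12$.

On the other hand, $\beta(\pi)/M^\ell$ is the expected fraction of constraints satisfied when each variable is labelled independently by $\pi$, counting actions above $R$ as failures. It is thus at most the value of the instance. By~\eqref{eq:params}, every actor has $\beta(\pi)\le\frac12$ on a NO instance. Comparing $\beta(\pi)$ with $\frac12$ decides the instance in polynomial time. \qed

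\section{Details of the ablations}\label{app:ablation}

\subsection{Evaluating the actor: proof of Proposition~\ref{prop:ablation}(a)}

Let $\gamma=0.9$. The states are $1$, $2$ and an absorbing state with reward $0$, and the process starts at $1$. At state $1$, \emph{stop} earns $0.6$ and terminates, while \emph{go} earns $0$ and leads to $2$. At state $2$ both actions terminate, \emph{go} earning $1$ and \emph{stop} earning $0$. Let $\mu=(0.8,0.1,0.1)$.

The class consists of the policies that play \emph{go} with the same probability $x$ at all states, and $x_0=\frac12$. The policy $x=1$ is optimal, has return $0.9$, and is $10$-covered with $D=\log2$.

Suppose that $x_k\le\frac12$. Then $Q^{\pi_k}(1,\mathit{go})=0.9x_k<0.6$, so $q_k(\mathit{go}|1)=x_k^M\le\frac14$. It follows that $\E_\mu q_k(\mathit{go}|s)\le0.8\cdot\frac14+0.2<\frac12$. The M-step averages this number with $x_k$, so $x_{k+1}\le\frac12$. By induction, $J(q_k)\le\frac34\cdot0.6+\frac14\cdot0.9=0.675$ for all $k$. \qed

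\subsection{Removing the penalty: proof of Proposition~\ref{prop:ablation}(b)}

The states are $1,\dots,n$ and an absorbing state with reward $0$. The process starts at $n$, and $\gamma=1-1/(2n)$. There is one action \emph{go} and there are $4nM-1$ copies of \emph{stop}. At state $j$, \emph{stop} earns $\gamma^{j-1}j/(2n)$ and terminates. At $j>1$, \emph{go} earns $0$ and leads to $j-1$. At state $1$ it earns $1$ and terminates. The optimal value at $j$ is $\gamma^{j-1}$. Let $\Pi$ contain all policies, and let $\mu$ and $\pi_0$ be uniform. With $\lambda=0$ we have $\pi_{k+1}=q_k$.

Let $x_k(j)=\pi_k(\mathit{go}|j)$ and $b=1/(4nM)$. Let $\tau_j\ge1$ be the first $k$ with $x_k(j)>b$, or $\infty$ if there is none. For $k<\tau_j$,
\[
V_k(j)\le\gamma^{j-1}\Big(\frac j{2n}+Mb\Big)=\gamma^{j-1}\,\frac{j+1/2}{2n}.
\]
The critic then strictly prefers \emph{stop} at state $j+1$, so $x_{k+1}(j+1)=x_k(j+1)^M$. Hence $x_{\tau_j}(j+1)=b^{M^{\tau_j}}$. A probability grows by a factor of at most $M$ per iteration, and $b<1/M$. Therefore $\tau_{j+1}\ge M^{\tau_j}$, and so $\tau_n\ge T_n$.

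For $k<\tau_n$ we have $J(q_k)=V_k(n)\le\frac34\gamma^{n-1}$. The gap is at least $\gamma^{n-1}/4\ge1/8$. \qed

\subsection{Monotonic improvement can fail}

Appendix~A of \citet{mpo} considers $q\propto\pi_\theta\exp(Q^{\pi_\theta}/\alpha)$, followed by a gradient step on the discounted on-policy sum of $\KL(q\|\pi_\theta)$. It claims that the regularised return $\mathcal J$ of the pair $(\pi_\theta,q)$ does not decrease when the step is small enough.

Take the three-state MDP above, with $x=1/(1+e^{-\theta})$ and $\alpha=0.1$. Let $u(x)=q(\mathit{go}|1)$, and let $h(x)=\alpha\log(xe^{1/\alpha}+1-x)$ be the regularised value of state $2$. Writing $\KL(u\|x)$ for the divergence between Bernoulli distributions,
\[
\log\frac u{1-u}=\log\frac x{1-x}+\frac{0.9x-0.6}{\alpha},\qquad
\mathcal J=0.9\,uh+0.6(1-u)-\alpha\KL(u\|x).
\]
At $x=\frac12$ we have $0.18<u<0.19$, $u'=13u(1-u)>1.9$, $h>0.93$ and $h'>0$. The step changes $\theta$ by a positive multiple of
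\[
(u-x)+0.9x\big(q(\mathit{go}|2)-x\big)<-0.31+0.225<0 .
\]
However,
\[
\frac{d\mathcal J}{dx}=0.9(h-x)u'+0.9\,uh'+\alpha\,\frac{u-x}{x(1-x)}>0.73-0.13>0 .
\]
So $\mathcal J$ strictly decreases for every sufficiently small step.

\end{document}
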